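# ON INTEGER PROGRAMS WITH FEW DISJOINT ODD CYCLES

Claude

*Autonomous unpublished manuscript*

A matrix is restricted totally unimodular (RTUM) if its row-column graph has no odd cycle in the sense of Commoner. We study integer matrices with at most $k$ node-disjoint odd cycles. We prove that deleting a number of rows and columns that depends only on $k$ leaves a direct sum of matrices, each made of RTUM pieces attached, at no more than two nodes apiece, to a set of rows or to a set of columns. For fixed $k$ and $\Delta$ this gives strongly polynomial algorithms for integer programming in two classes: $0,\pm1$ matrices with at most $k$ column-disjoint odd cycles, and integer matrices whose subdeterminants remain at most $\Delta$ in absolute value when any entries are replaced by zeros. Neither class limits the number of nonzeros in a row or column. The second result proves the bounded subdeterminant conjecture for every class of matrices that is closed under replacing entries by zeros.

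**1. Introduction.** We consider the integer program

$$\text{minimize } cx \quad\text{subject to}\quad b\le Ax\le b',\quad l\le x\le u,\quad x \text{ integer}, \tag{P}$$

where the data are integers and bounds may be infinite. The graph $G(A)$ has a node for each row and each column of $A$. Row $i$ and column $j$ are joined by $|a_{ij}|$ edges, each carrying the sign of $a_{ij}$. The *sign* of a path or cycle with $2\ell$ edges is $(-1)^\ell$ times the product of the signs of its edges. A cycle is *odd* if its sign is $-1$, and *even* otherwise. In particular, an entry outside $\{0,\pm1\}$ gives an odd cycle of length two.

A matrix without odd cycles is called *restricted totally unimodular* (RTUM). Commoner [C] proved that these matrices are totally unimodular. Yannakakis [Y] decomposed them into matrices with two nonzeros per row or per column, and so reduced their 0,1 programs to flows and bipartite matchings.

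We ask what remains true when there are odd cycles, but few disjoint ones. Let $\nu(A)$ be the largest number of node-disjoint odd cycles. Let $\nu_c(A)\ge\nu(A)$ be the largest number of odd cycles no two of which share a column. One cannot simply delete a few nodes and return to the RTUM case. Even when $\nu_c=1$, arbitrarily many nodes may be needed to meet all odd cycles, as the edge-node incidence matrices of Escher walls show [R].

The question is tied to the conjecture that (P) is solvable in polynomial time whenever all subdeterminants of $A$ are bounded in absolute value by a constant $\Delta$. This was proved for $\Delta=2$ by Artmann, Weismantel and Zenklusen [AWZ]. Fiorini, Joret, Weltge and Yuditsky [FJWY] proved it for matrices with two nonzeros per row or per column; their main case is the stable set problem in graphs with few disjoint odd cycles. Later work allows a bounded number of additional rows and columns [A], [K], or tree decompositions of matrices with two nonzeros per row [M]. These extensions still require all but a bounded number of rows to have two nonzeros outside a bounded set of columns. Shi [Sh] studied a different generalization of odd cycle packing, defined through circuits, and proved that integer programming is NP-hard already when that parameter is at most 1.

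We show that, for fixed $k$ and $\Delta$, the program (P) can be solved in time polynomial in the length of the input and in $\max|a_{ij}|$ in each of the following cases.

(a) $\nu_c(A)\le k$.

(b) $A$ is *restricted $\Delta$-modular*: every matrix obtained from $A$ by replacing some entries (possibly none) by zeros has all its subdeterminants in $[-\Delta,\Delta]$.

(c) $\nu(A)\le k$, and every row has at most $k$ nonzeros.

(d) $\nu(A)\le k$, the entries of $A$ and the variables are 0 or 1, and each constraint is an inequality or equation with right-hand side at most $k$.

The algorithms are strongly polynomial when the entries of $A$ are bounded. Case (a) with $k=0$ and case (b) with $\Delta=1$ are the RTUM matrices. Case (a) allows unbounded subdeterminants, even with entries $0,\pm1$. Case (d) includes weighted matching, covering and partitioning in hypergraphs with few disjoint odd cycles. Some hypothesis beyond a bound on $\nu$ is needed, since (P) is NP-hard for $0,\pm1$ matrices in which one row meets all odd cycles (§7).

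The starting point is the observation in [Y] that three independent paths between a row and a column always contain an odd cycle. We prove that these configurations, unlike odd cycles, can always be met by few nodes unless there are many disjoint ones. This leads to a decomposition whose pieces we reduce to general matching and to the theorem of [FJWY], which is used as a subroutine.

§2 fixes terminology and lists the results we quote. §3 proves the properties of RTUM matrices that we need, and §4 proves the decomposition. In §5 we optimize over its pieces, and in §6 we restore the deleted rows and columns. §7 discusses the limits of the results.

**2. Definitions and preliminaries.** We identify rows and columns with their nodes. The *type* of a node is "row" or "column", and $A-X$ is the matrix left by deleting a set $X$ of nodes. We write $n$ for the number of columns, $N$ for the number of nodes, and $\alpha=\max(1,\max|a_{ij}|)$. The set of neighbors of a node set $Q$, outside $Q$, is $\Gamma(Q)$.

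Disjoint means node-disjoint. Paths with the same ends are *independent* if they share nothing else. A *theta* is the union of three independent paths between a row and a column, called its *ends*. A *column tree* is a subtree of $G(A)$ in which every row has degree 2. A single column is a column tree.

We use four results from graph theory.

(G1) [Tu] Every graph has a tree decomposition in which adjacent bags share at most two nodes, and any two nodes of a bag of size at least 4 are joined in the graph by three independent paths.

(G2) [KKM] There is a function $f_0$ such that, for every graph and node set $S$, either there are $k$ disjoint cycles that meet $S$, or at most $f_0(k)$ nodes meet all such cycles.

(G3) [CLL] Fix a node $a$ and a node set $T$. For each set of at most $s$ nodes outside $T\cup\{a\}$ whose deletion separates $a$ from $T$, take the set of nodes still reachable from $a$. At most $4^s$ of these reachable sets are maximal under inclusion. (This is the bound on important separators.)

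A *separation* is a pair of edge-disjoint subgraphs whose union is the graph. Its *order* is the number of nodes they share. A *tangle* of order $\omega$ chooses a *small* side of each separation of order less than $\omega$, so that no three small sides cover the graph and no small side contains all nodes. The *rank* of a node set is the least order of a separation whose small side contains it, or $\omega$ if there is none. A set is *free* if its rank equals its size.

(G4) This rank is the rank function of a matroid [RS]. For every $g$ there is $\omega>g$ with the following property [MSW]. If a set $Z$ of $g$ nodes is free in a tangle of order $\omega$, then the graph has a $g\times g$ grid minor in which the branch sets along one side contain one node of $Z$ each.

We also use three results on integer programs.

(I1) [FJWY] For fixed $\Delta$, (P) is solvable in polynomial time if $A$ has at most two nonzeros per row and all subdeterminants in $[-\Delta,\Delta]$.

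(I2) [EJ] (P) is solvable in polynomial time if $A$ is a $0,\pm1$ matrix with at most two nonzeros per column.

(I3) [CGST] Let all subdeterminants of $A$ lie in $[-\Delta,\Delta]$, where $\Delta\ge1$. If (P) is feasible and $x^*$ is optimal for its linear relaxation, then (P) has an optimal solution within $n\Delta$ of $x^*$ in every coordinate.

Most of our work concerns the *box problem* for a matrix $B$. It asks for the minimum of

$$F(x)=\sum_j\varphi_j(x_j)+\sum_i\psi_i((Bx)_i)$$

over the integer points of a box with integer bounds. The functions are finite, convex, and linear between consecutive integers. They are given by tables, so the ranges of their arguments count in unary. If $B$ is totally unimodular, the box problem is solved by linear programming.

Write $x\sqsubseteq z$ if each coordinate of $(x,Bx)$ lies between 0 and the corresponding coordinate of $(z,Bz)$. If $x\sqsubseteq z$ and both $w$ and $w+z$ are in the box, then so are $w+x$ and $w+z-x$. Convexity then gives

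$$F(w+x)+F(w+z-x)\le F(w)+F(w+z). \tag{1}$$

A sum of vectors $x$ is *conformal* if no cancellation occurs in any coordinate of $(x,Bx)$. A nonzero integer vector $z$ is *primitive* if the only integer vectors $x\sqsubseteq z$ are 0 and $z$. Every integer vector is a conformal sum of primitive ones.

For totally unimodular $B$, a *circuit* is a nonzero vector $x$ for which $(x,Bx)$ has minimal support and entries $0,\pm1$. It is standard that every real vector is a conformal sum of positive multiples of circuits, and that every integer vector is a conformal sum of circuits.

**3. Properties of RTUM matrices.** We begin with the observation mentioned in §1 and its effect on determinants.

LEMMA 1 [Y]. *Every theta contains an odd cycle.*

PROOF. Its paths have odd lengths $\ell_1,\ell_2,\ell_3$, and each edge lies on two of its three cycles. The product of the signs of these cycles is therefore $(-1)^{\ell_1+\ell_2+\ell_3}=-1$. ∎

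LEMMA 2. *Let $M$ be a square $0,\pm1$ matrix without thetas. Then $|\det M|\le2^{\nu(M)}$. If $M$ is RTUM and nonsingular, then $G(M)$ has exactly one perfect matching.*

PROOF. We may assume that $M$ is nonsingular and has a perfect matching on its diagonal. Form the digraph with an arc $i\to j$ for each nonzero entry off the diagonal. A strong component that is neither a single vertex nor a cycle contains a directed cycle with a directed ear. In $G(M)$ this ear leaves the cycle at a row and returns at a column, which gives a theta.

So $M$ is block triangular, and each diagonal block is a single entry or a cycle. The determinant of a cycle is 0 if the cycle is even and $\pm2$ if it is odd. Both claims follow. ∎

LEMMA 3. *Let $x$ be a circuit of an RTUM matrix $B$. Its support is the set of columns of a column tree all of whose rows satisfy $(Bx)_i=0$. If the path in this tree between columns $p$ and $q$ has sign $\sigma$, then $x_q=\sigma x_p$.*

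PROOF. Let $S$ be the support. By minimality, the rows with $(Bx)_i=0$ have rank $|S|-1$ on $S$. Let $M$ consist of $|S|-1$ independent such rows, restricted to $S$. The kernel vector of $M$ has no zero entry, so $M-j$ is nonsingular for each $j\in S$. By Lemma 2 it has a unique perfect matching.

Fix $p\in S$ and the matching of $M-p$. Draw an arc $j\to j'$ when the row matched to $j'$ has a nonzero in another column $j$. This digraph is acyclic, because the matching is unique. Comparing with the matching of $M-j'$ shows that each $j'$ is reachable from $p$. Different paths from $p$ to $j'$ would give different matchings of $M-j'$. Hence exactly one arc enters each $j'\ne p$.

Thus $G(M)$ is a column tree. A row $i$ of $M$ with nonzeros in columns $j,j'$ gives $x_{j'}=-b_{ij}b_{ij'}x_j$, and the last claim follows by multiplying along the path. ∎

The next lemma extends Lemma 11 of [Y] from 0,1 variables to general integers.

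LEMMA 4. *Let $B$ be RTUM, and suppose that all paths between columns $p$ and $q$ have sign $\sigma$. Let $f(s,t)$ be the optimum of a box problem for $B$ with $x_p=s$ and $x_q=-\sigma t$. Put $\lambda(s,t)=f(s,t)-f(s-1,t)$ and $\mu(s,t)=f(s,t)-f(s,t-1)$. Wherever the terms are defined,*

$$\lambda(s,t-1)\le\lambda(s,t)\le\lambda(s+1,t-1),\qquad \mu(s-1,t)\le\mu(s,t)\le\mu(s-1,t+1). \tag{2}$$

PROOF. By Lemma 3, a circuit that changes both $s$ and $t$ changes them by $\pm(1,-1)$. Let $w$ and $w+z$ be optimal for $(s-1,t-1)$ and $(s,t)$, or for $(s-1,t)$ and $(s+1,t-1)$. Then $z$ changes the pair by $(1,1)$ or by $(2,-1)$. In both cases a conformal decomposition of $z$ contains a circuit $x$ that changes it by $(1,0)$. Now (1) gives the two inequalities for $\lambda$. Those for $\mu$ are symmetric. ∎

Every function satisfying (2) is the cost function of a small network. Related descriptions of such functions by planar networks appear in [APS]. We give a direct construction.

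Let $f$ be defined on $\{0,\dots,D\}^2$. Take $D$ horizontal lines directed to the right and $D$ vertical lines directed downward. They meet in *cells* $(i,j)$, numbered from the top left. Each line has an entry arc, arcs between consecutive cells, and an exit arc, all of capacity 1. Flow may turn at a cell.

Entering horizontal line $i$ costs $\lambda(i,0)$, and entering vertical line $j$ costs $\mu(0,j)$. The first unit through cell $(i,j)$ is free, and the second costs $w_{ij}=\lambda(i,j)-\lambda(i,j-1)$. By (2) we have $w_{ij}\ge0$, so a cell can be modeled by two parallel arcs.

LEMMA 5. *If $f$ satisfies (2), the least cost of an integer flow with $s$ units entering from the left and $t$ from the top is $f(s,t)-f(0,0)$.*

PROOF. The flow along the first $s$ horizontal and the first $t$ vertical lines has this cost.

Given any such flow, the unused arcs of the lines split into $D-s$ *left paths* and $D-t$ *top paths*. Define the *value* of a family of paths as the cost of their entry arcs plus the sum of $w_{ij}$ over the cells they visit, each cell counted once. The cost of the flow is $f(D,D)-f(0,0)$ minus the value of the unused paths. So it suffices to prove the following claim.

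In the top left $a\times b$ subgrid, any $a-s$ left paths and $b-t$ top paths with distinct entry arcs have value at most $f(a,b)-f(s,t)$. The paths are allowed to overlap.

We use induction on the number of paths. The claim is trivial when there are none. It holds when $a=0$ or $b=0$, because by (2) the entry costs on each side are nondecreasing. Otherwise assume by symmetry that there is a left path. Extend all paths to the cell $(a,b)$, which does not lower the value.

A single left path ending at $(i,j)$ has value at most $\lambda(i,j)$. Indeed, this holds at its first cell and is preserved by a step to the right. It is preserved by a step down because
$$\lambda(i,j)+w_{i+1,j}\le\lambda(i+1,j-1)+w_{i+1,j}=\lambda(i+1,j).$$

Choose a path $P$ that reaches horizontal line $a$ furthest to the left, taking the path that enters on that line if there is one. If $P$ is a top path, then every left path meets it no later than its first cell on line $a$, and we exchange its initial part with that of a left path. Thus we may assume that $P$ is a left path. It contains all visited cells of line $a$.

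Delete $P$ and line $a$. By induction, the original value is at most $\lambda(a,b)+f(a-1,b)-f(s,t)=f(a,b)-f(s,t)$. ∎

**4. Decomposition of matrices with few disjoint odd cycles.** The following lemma will be applied first to thetas and then to odd cycles.

LEMMA 6. *Let $\mathcal F$ be a family of connected subgraphs of $G$. Suppose that, for every set $Y$ of at most three nodes, exactly one component of $G-Y$ contains a member of $\mathcal F$. Then there is a set $K$ of at least four nodes such that $K$ meets every member of $\mathcal F$, any two nodes of $K$ are joined by three independent paths, and every component of $G-K$ has at most two neighbors.*

PROOF. Each edge of the decomposition (G1) defines a separator of at most two nodes. Direct the edge toward the side that contains a member of $\mathcal F$ avoiding the separator. Let $K$ be the bag at a sink. Each component of $G-K$ lies beyond one of the separators at $K$, so it has at most two neighbors and contains no member. Thus $K$ meets every member. This forces $|K|\ge4$, and (G1) supplies the paths. ∎

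We now show, by induction on $k$, that a simple bipartite graph $G$ without $k$ disjoint thetas has at most $f(k)$ nodes meeting all thetas, for some function $f$. The use of a tangle for this purpose follows Reed [R]. Lemma 8 is a variant of a packing lemma of Liu and Thomas [LT].

Take $f(1)=0$ and let $k\ge2$. Put $q=72k$, $h=5q^3$ and $s=6h+3$. Let $\omega$ be given by (G4) for $g=6h$, and put $\Lambda=2h+3\omega+(4^s+2)s$.

Suppose that, for some $Y$ with $|Y|\le\Lambda$, the number of components of $G-Y$ that contain a theta is not one. Then there are fewer than $k$ such components, and none has $k-1$ disjoint thetas. So $\Lambda+kf(k-1)$ nodes meet all thetas.

In Lemmas 7–9 we may therefore assume that, whenever $|Y|\le\Lambda$, exactly one component $\beta(Y)$ of $G-Y$ contains a theta. Note that $Y\subseteq Y'$ implies $\beta(Y')\subseteq\beta(Y)$.

For $|U|\le2h$ we get a tangle of order $\omega$ in $G-U$. The small side of a separation with separator $W$ is the side that misses $\beta(U\cup W)$. Three small sides all miss $\beta(U\cup W_1\cup W_2\cup W_3)$, so the axioms hold. The rank of a set $Z$, if less than $\omega$, is the least $|W|$ with $Z\cap\beta(U\cup W)=\emptyset$.

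A *tripod system* $(U,Z)$ consists of a set $U$ of *centers*, at most $h$ of each type, and three neighbors of each center, called its *feet*. The feet are distinct and lie outside $U$. Their set $Z$ must be free in the tangle of $G-U$.

LEMMA 7. *If there is a tripod system with $h$ centers of each type, then $G$ has $k$ disjoint thetas.*

PROOF. By (G4), the $6h$ feet lie along one side of a grid minor of $G-U$. Number them in this order. Any noncrossing matching of feet can be realized by disjoint paths of $G-U$: for a pair $i<j$, go $j-i$ steps into the grid, across, and back.

Divide the feet into $q$ consecutive blocks of equal size. The *pattern* of a center is the list of the blocks of its three feet. We choose $2k$ groups, $k$ of each type, one after another. Each group consists of three centers with the same type and pattern, and different groups use disjoint sets of blocks. The blocks already used hold at most $6k\cdot6h/q=h/2$ feet. Hence at least $h/2>2q^3$ centers of the required type avoid them, and three of these have the same pattern.

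Let $v_1,v_2,v_3$ be a group. Choose as its *home* a block with the most feet of $v_1$. The group has at most two other blocks, and each contains exactly one foot of each $v_i$. In the first of these, match the foot of $v_1$ with that of $v_2$, and continue through $v_2$ to a foot of $v_2$ in the home block. In the second, do the same with $v_3$. This gives three independent routes from $v_1$ to three feet in the home block.

There are $k$ home blocks of each type. Repeatedly pair and remove two consecutive ones of different types. For each pair, match their two triples of feet in nested order. All the matched pairs of feet are noncrossing, and realizing them gives $k$ disjoint thetas. ∎

LEMMA 8. *Let $(U,Z)$ be a tripod system with fewer than $h$ centers of some type. Either a center of that type can be added, or there is a set $Y$ of at most $2h+4^ss$ nodes such that a set $K$ given by Lemma 6 for the thetas of $G-Y$ has no node of that type.*

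PROOF. Consider a set $W$ of at most $s$ nodes of $G-U$ with $Z\cap\beta(U\cup W)=\emptyset$. Its *region* $R$ is the union of the components of $G-U-W$ that meet $Z$. The *boundary* of $R$ is
$$\partial R=(Z\setminus R)\cup(\Gamma(R)\setminus U),$$
a subset of $W$. A region contains no theta. Hence $Z$ misses $\beta(U\cup\partial R)$, and freeness gives $|\partial R|\ge|Z|$.

There are at most $4^s$ maximal regions. Otherwise take $4^s+1$ of them, and a theta $T$ that avoids $U$, $Z$ and their boundaries. Add to $G-U$ a node $a$ adjacent to $Z$. Each of these boundaries separates $a$ from $T$. Conversely, every separator of the kind allowed in (G3) defines a region. This contradicts (G3).

Let $Y$ consist of $U$ and the boundaries of all maximal regions. Every region $R$ lies in a maximal one $R^*$, and $R\cup\partial R\subseteq R^*\cup\partial R^*$. So the boundary of every region misses $\beta(Y)$. In particular $Z$ does, as we see by taking $W=Z$.

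Apply Lemma 6 to $G-Y$, and suppose that $K$ has a node $v$ of the required type. Then $v\in\beta(Y)$. Put $U'=U\cup\{v\}$. Let $W$ be any set of at most $|Z|+2$ nodes of $G-U'$ with $Z\cap\beta(U'\cup W)=\emptyset$. The region of $W\cup\{v\}$ has at least $|Z|$ boundary nodes, none in $\beta(Y)$. Thus at least $|Z|$ nodes of $W$ lie outside $\beta(Y)$. This shows that $Z$ is free in the tangle of $G-U'$.

It also shows that $W'=W\cap\beta(Y)$ has at most two nodes. So $K\setminus W'$ lies in one component of $G-Y-W'$. Since $K$ meets every theta of $G-Y$, that component is $\beta(Y\cup W')$. It contains $v$, so $v$ has a neighbor in $\beta(Y\cup W'\cup\{v\})$. This last set is contained in $\beta(U'\cup W)$.

Consequently $Z\cup(\Gamma(v)\setminus U)$ has rank at least $|Z|+3$ in the tangle of $G-U'$. By the matroid property, $Z$ extends to a free set by three neighbors of $v$. ∎

LEMMA 9. *Let $K$ be given by Lemma 6 for the thetas of $G'=G-Y$, and suppose that all nodes of $K$ have the same type. Then $2k+f_0(k)$ nodes meet all thetas of $G'$.*

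PROOF. Every theta has an end in some component $Q$ of $G'-K$. Its other end lies in $Q\cup\Gamma(Q)$, because $|\Gamma(Q)|\le2$. Call the theta *local* if it lies entirely in $Q\cup\Gamma(Q)$.

As long as a local theta remains, delete the corresponding set $\Gamma(Q)$. No $Q$ is used twice, since $Q$ itself contains no theta. The thetas found are therefore disjoint, and fewer than $2k$ nodes are deleted.

Now consider a theta that is not local. It contains a path outside $Q$ between the two nodes of $\Gamma(Q)$. It contains only one, because each of its cycles passes through its end in $Q$. Replacing that path by any other path outside $Q$ with the same ends gives another theta.

Contract each component of $G'-K$ to a node, and remove parallel edges. Let $S$ be the set of contracted components that contain an end of a nonlocal theta. By the last paragraph, $k$ disjoint cycles meeting $S$ would give $k$ disjoint thetas. So by (G2), at most $f_0(k)$ nodes meet all such cycles. We may take them in $K$, since contracted nodes have degree at most 2. Every nonlocal theta gives a cycle meeting $S$ whose nodes in $K$ all lie on the theta. So these nodes meet all nonlocal thetas. ∎

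THEOREM 1. *There is a function $f$ such that every simple bipartite graph has either $k$ disjoint thetas or a set of at most $f(k)$ nodes that meets all thetas.*

PROOF. Suppose that there are no $k$ disjoint thetas, and make the reduction that precedes Lemma 7. Start from the empty tripod system and add centers as long as possible. By Lemma 7 we stop with fewer than $h$ centers of some type. Lemmas 8 and 9 then give at most $\Lambda+2k+f_0(k)$ nodes meeting all thetas. ∎

We can now describe the pieces of the decomposition. A $0,\pm1$ matrix $B$ without thetas is *cored* if it has a set $K$ of nodes of one type, possibly empty, such that every component $Q$ of $G(B)-K$ satisfies the following conditions.

(i) $Q$ has at most two neighbors.

(ii) The submatrix $B_Q$ on $Q\cup\Gamma(Q)$ is RTUM.

(iii) If $Q$ has two neighbors, all paths between them in $G(B_Q)$ have the same sign $\sigma_Q$.

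We call $K$ the *core* and the sets $Q$ the *branches*. Every submatrix of a cored matrix is cored.

THEOREM 2. *There is a function $g$ such that every integer matrix $A$ with $\nu(A)\le k$ has a set $X$ of at most $g(k)$ nodes for which $A-X$ is a direct sum of cored matrices. For fixed $k$, the set $X$ and the cores can be found in polynomial time.*

PROOF. Take a maximal set of entries outside $\{0,\pm1\}$, no two in the same row or column. It has at most $k$ members. Deleting their rows and columns leaves a $0,\pm1$ matrix. By Lemma 1 and Theorem 1, deleting at most $f(k+1)$ further nodes destroys all thetas. These nodes can be found by exhaustive search, using maximum flows to test for thetas.

For matrices without thetas we use induction on $k$. If $k=0$, the empty core will do. Suppose that, for some set $Y$ of at most three nodes, the number of components of $G-Y$ with an odd cycle is not one. There are at most $k$ such components, and each has $\nu\le k-1$. We delete $Y$ and apply induction to them.

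Otherwise Lemma 6 applies to the odd cycles and gives a set $K$. Its nodes have one type, because there is no theta. As long as some $Q\cup\Gamma(Q)$ contains an odd cycle, delete $\Gamma(Q)$. As in Lemma 9, the cycles found are disjoint, so at most $2k$ nodes are deleted. Now (i) and (ii) hold.

For (iii), let $\Gamma(Q)=\{u,v\}$. Before the last deletions there was a path from $u$ to $v$ avoiding $Q$, because a third node of $K$ can reach each of $u,v$ while avoiding the other.

Let $P$ and $P'$ be different paths from $u$ to $v$ in $G(B_Q)$. Let $E$ be the part of $P'$ from the point where it first leaves $P$ to the point where it next meets $P$. The ends of $E$ are joined by three independent paths: $E$, a segment of $P$, and a path that goes around outside $Q$. So they have the same type. The cycle formed by $E$ and the segment is even, and hence substituting $E$ for the segment preserves the sign of $P$. The new path shares a longer initial part with $P'$. Repeating this step proves (iii).

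The decomposition (G1) can be computed in polynomial time, and odd cycles can be tested for by the algorithm of [Y]. ∎

**5. Integer programming with cored matrices.** We treat the two types of core separately. For a core of columns, the linear relaxation leaves only two values for each core variable. This is a form of the persistence theorem of Nemhauser and Trotter [NT].

LEMMA 10. *Let $B$ be cored with a core $K$ of columns, and let $x^*$ minimize $F$ over the real points of the box. Then some optimal integer point $z$ has $|z_j-x^*_j|<1$ for all $j\in K$.*

PROOF. Choose an optimal integer point $z$ that minimizes $\sum_{j\in K}|d_j|$, where $d=z-x^*$. For $j\in K$, let $y_j$ be the sign of $d_j$ if $|d_j|\ge1$, and 0 otherwise. We extend $y$ to an integer vector with the following property: each coordinate of $(y,By)$ lies between 0 and the corresponding coordinate of $(d,Bd)$ rounded away from 0.

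Every row lies in one branch, so we can work on each $B_Q$ separately. Write the restriction of $d$ as a conformal sum of multiples of circuits of $B_Q$.

- If $y$ vanishes on $\Gamma(Q)$, extend it by zeros.
- If $y$ is nonzero at just one neighbor, then $|d|$ is larger there than at the other neighbor, if there is one. So one of the circuits is nonzero at that neighbor only. Use this circuit.
- If $y$ is nonzero at two neighbors $p,q$ and one of the circuits is nonzero at both, use this circuit.
- In the remaining case, divide the terms that are nonzero at $p$ by $|d_p|$, divide those nonzero at $q$ by $|d_q|$, and add them. This is a real extension within the required integer bounds. Total unimodularity gives an integer one.

The point $z-y$ is in the box, and so is $x^*+\varepsilon y$ for small $\varepsilon>0$. Consider a coordinate with $d_j>0$. Then $z_j-y_j\ge\lfloor x_j^*\rfloor$. Since $\varphi_j$ is convex and linear between integers, $\varphi_j(z_j)-\varphi_j(z_j-y_j)$ is at least $y_j$ times the right derivative of $\varphi_j$ at $x_j^*$. The same reasoning applies when $d_j<0$, and to the rows.

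Summing, $F(z)-F(z-y)$ is at least the derivative of $F$ at $x^*$ in direction $y$, which is nonnegative. So $z-y$ is optimal. By the choice of $z$, the vector $y$ vanishes on $K$. ∎

THEOREM 3. *For fixed $k$, the box problem for a cored matrix $B$ with $\nu(B)\le k$ and a given core can be solved in polynomial time.*

PROOF. *Case 1. The core consists of columns.* Solve the relaxation. By Lemma 10, after a translation each core variable is fixed or lies in $\{0,1\}$. For each branch, compute the optimal cost of its rows and columns for each choice of values at its neighbors. The result is an affine function, except possibly for a term $wx_px_q$ when there are two unfixed neighbors $p,q$. By Lemma 4, $\sigma_Qw\le0$.

As in [Y], we replace such a branch by a short path. Introduce a new 0,1 variable $y$.

- If $\sigma_Q=1$, impose $y\le x_p$ and $y\le x_q$, and replace the term by $wy$.
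- If $\sigma_Q=-1$, impose $y\le x_p$ and $y\le1-x_q$, and replace the term by $wx_p-wy$.

In both cases minimizing over $y$ recovers the term, and the new path from $p$ to $q$ has sign $\sigma_Q$. Hence disjoint odd cycles of the new matrix give disjoint odd cycles of $B$. The new matrix has two nonzeros per row, so it has no theta. By Lemma 2 its subdeterminants are at most $2^k$ in absolute value, and (I1) applies.

*Case 2. The core consists of rows.* For each branch $Q$ and each $u\in\Gamma(Q)$, introduce a variable $x_{Qu}$ that ranges over an interval containing all possible contributions of $Q$ to row $u$. Add it to $B_Q$ as a column with the single entry $-1$, in row $u$. In $B_Q$, give this row the cost $H|\cdot|$, where $H$ exceeds the absolute values of all slopes of the functions $\psi_u$. Let $f_Q$ be the optimal cost of the branch as a function of its new variables. Our problem is equivalent to minimizing

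$$\sum_Qf_Q+\sum_{u\in K}\psi_u\Big(\sum_Qx_{Qu}\Big),$$

with each $\psi_u$ extended linearly beyond its table.

The enlarged matrix $B_Q$ is RTUM, so $f_Q$ can be tabulated by linear programming. If $Q$ has one neighbor, then $f_Q$ is convex. A convex function of one variable, such as this one or $\psi_u$, is represented by writing its argument as a constant plus a sum of 0,1 variables with nondecreasing costs.

If $Q$ has two neighbors, all paths between its two new columns have the same sign. So Lemma 4 applies, and after a translation we can replace $f_Q$ by the network of Lemma 5. Each new variable of $Q$ becomes a constant plus or minus the total flow on one family of entry arcs.

The result is an integer program with a linear objective. It has one equation for each core row and one for each node of each network. An entry arc occurs in one equation of each kind. Every variable thus occurs in at most two equations, with coefficients $\pm1$, and (I2) applies. ∎

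**6. Restoring the deleted rows and columns.** The values of the deleted columns can be enumerated. The deleted rows are harder, since each may involve many variables. We control them through the shape of primitive vectors.

LEMMA 11. *Let $z$ be primitive for a cored matrix $B$ with $\nu(B)\le k$. There are at most $2k+3$ column trees such that every column $j$ lies in at least $|z_j|$ of them.*

PROOF. For each branch $Q$, write the restriction of $z$ as a conformal sum of circuits of $B_Q$. Each circuit has a tree given by Lemma 3.

*Case 1. The core consists of columns.* If $z$ vanishes on the core, it is a single circuit. Otherwise choose in each branch a minimal set of its circuits whose sum agrees with the sign of $z$ on $\Gamma(Q)$. This set is empty, or a single circuit, or two circuits that are nonzero at different neighbors. The choices combine into a nonzero vector $z'\sqsubseteq z$, so $z'=z$.

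Join two core columns when a chosen circuit is nonzero at both. As $z$ is primitive, this gives a connected graph on the core columns in its support. Take a spanning tree, and let $T$ be the column tree formed by the corresponding circuits.

Make two copies of $T$, and attach the remaining chosen circuits as follows. A circuit that is nonzero at two core columns is split by deleting a row on the path between them, and both parts go to the first copy. Any other circuit is attached at its one core column. If a branch has two circuits, they go to different copies. These two column trees suffice.

*Case 2. The core consists of rows.* Each circuit has value $\pm1$ in at most two core rows. Call these occurrences its *ends*. At each core row, pair positive ends with negative ends until only one sign is left. The circuits then form paths and cycles. The sum along any one of these is $\sqsubseteq z$. Hence, for every such pairing, there is just one path or cycle.

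List the circuits along it as $P_1,\dots,P_m$. For $1\le i<m$, let $u_i$ be the row at which $P_i$ is paired with $P_{i+1}$, and let $\varepsilon_i$ be the sign of $P_i$ there. Call $i<j$ a *repeat* if $u_i=u_j$.

For a repeat we have $\varepsilon_i=-\varepsilon_j$. Otherwise we could pair $P_{i+1}$ with $P_j$ and $P_i$ with $P_{j+1}$, splitting off a cycle. In particular, no row occurs three times.

Moreover, two repeats cannot interlace as $i<i'<j<j'$. Pairing $P_i$ with $P_j$ and $P_{i+1}$ with $P_{j+1}$ would reverse the circuits between them. This changes $\varepsilon_{i'}$ but not $\varepsilon_{j'}$, contrary to the previous paragraph.

Call a repeat *minimal* if no other repeat lies within it. For a minimal repeat $i<j$, the rows $u_{i+1},\dots,u_{j-1}$ occur only once in the list. The circuits $P_{i+1},\dots,P_j$ lie in different branches. This is clear if $j-i\ge3$. If $j-i=2$, it holds because circuits of one branch cannot have opposite signs in the same row.

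A circuit with ends of signs $\delta,\delta'$ at rows $u,v$ gives a path of sign $-\delta\delta'$ from $u$ to $v$ through its branch. To see this, join $u$ to a column contributing $\delta$ and $v$ to a column contributing $\delta'$, and apply Lemma 3. The paths for $P_{i+1},\dots,P_j$ therefore form a cycle of sign
$$\prod_{\ell=i+1}^{j}\varepsilon_{\ell-1}\varepsilon_\ell=\varepsilon_i\varepsilon_j=-1.$$
Different minimal repeats use disjoint sets of core rows, and so give disjoint odd cycles. Hence there are at most $k$ minimal repeats.

Cut the list $u_1,\dots,u_{m-1}$ once within each minimal repeat. This leaves at most $k+1$ runs, each without repeated rows. The circuits lying between consecutive rows of one run belong to different branches, and their trees contain no core row. Joining consecutive trees through their common row gives one column tree for the run. There remain $P_1$, $P_m$ and at most $k$ circuits at the cuts, and each keeps its own tree. ∎

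The *weight* of a row $r$ on a column tree $T$ is $\sum_{j\in T}|a_{rj}|$. The next proof uses the zero-sum exchange argument of [EW] and [A].

LEMMA 12. *Fix $s$. Suppose we are given a set $X$ of at most $s$ nodes such that $B=A-X$ is a direct sum of cored matrices, with given cores and $\nu(B)\le s$. Suppose also that every row of $X$ has weight at most $s$ on every column tree of $B$. Then the box problem for $A$ can be solved in polynomial time.*

PROOF. Enumerate the values of the columns in $X$. Let $C$ be the matrix of the rows in $X$ on the remaining columns, and let $S$ be the set of its nonzero columns. Let $F$ be the objective without the rows of $X$. It suffices to find, for each of the polynomially many attainable vectors $t$, a point $x^t$ minimizing $F$ subject to $Cx=t$.

A primitive vector $z$ of $B$ is supported in one direct summand. By Lemma 11, both $\|Cz\|_1$ and $\|z_S\|_1$ are at most $R=s^2(2s+3)$. Any two integer points of the box differ by a conformal sum of primitive vectors, and the partial sums stay in the box. Hence the attainable vectors $t$ are connected by steps of $\ell_1$-length at most $R$.

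Suppose that $x^t$ is known and that $t'$ is attainable with $\|t'-t\|_1\le R$. Choose an optimal point $x'$ for $t'$ that is nearest to $x^t$ in $\ell_1$-distance. Write $x'-x^t$ as a conformal sum of primitive vectors $z_1,\dots,z_m$. No nonempty subsum $y$ has $Cy=0$. Otherwise $F(x^t+y)\ge F(x^t)$, and (1) would make $x'-y$ a nearer optimal point.

The vectors $Cz_i$ and their sum lie in a fixed finite set. For a given sum, the multisets with no nonempty zero-sum part are pairwise incomparable under inclusion. By Dickson's lemma there are finitely many. Thus $m\le L$ for a constant $L$ depending only on $s$, and $\|x'_S-x^t_S\|_1\le LR$.

We can therefore enumerate the possible values of $x'_S$. For each one that gives $Cx=t'$, fix these variables and apply Theorem 3. The best result is optimal for $t'$. Starting from an unconstrained minimizer of $F$, a breadth-first search finds all the points $x^t$. ∎

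LEMMA 13. *If $A$ is restricted $\Delta$-modular, then $\nu(A)\le\log_2\Delta$, and each row $r$ has weight at most $2\Delta$ on every column tree that avoids $r$.*

PROOF. The entries on an odd cycle form a matrix whose determinant has absolute value at least 2. Keeping only the entries on $\nu(A)$ disjoint odd cycles proves the first claim.

The entries on a column tree form a matrix with one more column than rows, and all its maximal minors are nonzero integers. Append row $r$ and expand the determinant along it. The term of column $j$ has absolute value at least $|a_{rj}|$. Keeping only the positive terms, or only the negative ones, gives a determinant of absolute value at least half the weight. ∎

LEMMA 14. *Let $A$ be a $0,\pm1$ matrix with $\nu_c(A)\le k$, and let $r$ be a row. At most $k$ columns are joined to $r$ by $4k+4$ independent paths. On a column tree that avoids $r$ and these columns, $r$ has weight at most $(4k+4)^{3k+3}$.*

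PROOF. By Lemma 1, there are no $k+1$ thetas that are disjoint apart from $r$.

Suppose there were $k+1$ such columns. Each has at least $3k+4$ independent paths to $r$ that avoid the others. Give each of them a supply of 3, forbid paths through them, and give capacity 1 to all edges and all other nodes except $r$. No cut of capacity less than $3k+3$ separates the supplies from $r$. An integer maximum flow then gives $k+1$ thetas that are disjoint apart from $r$, a contradiction.

Now prune the tree so that all its leaves are adjacent to $r$. Every column then has degree less than $4k+4$ in the tree. Call a column *special* if it is adjacent to $r$ or has degree at least 3 in the tree.

On any path of the tree, each special column has its own route to $r$, directly or through a subtree off the path. Three consecutive special columns therefore give a theta between the middle one and $r$. Hence no path has $3k+3$ special columns. Together with the degree bound, this bounds the number of special columns, and so the weight, as stated. ∎

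THEOREM 4. *Fix $k$ and $\Delta$. In each of the cases (a)–(d) of §1, the program (P) can be solved in time polynomial in the length of the input and in $\alpha$. The algorithm is strongly polynomial when $\alpha$ is bounded.*

PROOF. In every case $\nu(A)$ is bounded; for (b) this is Lemma 13. Find $X$ by Theorem 2. By Lemma 2 and expansion along the nodes of $X$, every subdeterminant of $A$ has absolute value at most $2^{\nu(A)}(N\alpha)^{|X|}$.

Solve the linear relaxation. If it is infeasible, so is (P). If it is unbounded, then (P) is unbounded or infeasible, and we decide which by replacing $c$ with 0. So assume that the relaxation has an optimum.

By (I3) we may restrict (P) to a box whose sides have length at most $D$, where $D$ is polynomial in $N$ and $\alpha$. Translate the box to the origin. Let $\psi_i$ be $1+D\|c\|_1$ times the distance to the allowed interval of row $i$. Then (P) becomes a box problem. We solve it as follows.

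*Case (a).* At most $k$ columns have an entry outside $\{0,\pm1\}$. Add them to $X$. For each row of $X$, add also the columns given by Lemma 14 for the matrix without those large-entry columns. They are found by maximum flows. Submatrices of cored matrices are cored, so Lemma 12 applies.

*Case (b).* Lemma 12 applies by Lemma 13.

*Case (c).* Add to $X$ all columns adjacent to its rows. Then all weights are 0, and Lemma 12 applies.

*Case (d).* For a row of $X$ with relation $\le$ or $=$, enumerate the set of at most $k$ of its variables that equal 1, and fix all its variables. For a row of $X$ with relation $\ge b_i$, enumerate $b_i$ of its variables and fix them at 1. For each consistent choice that satisfies these rows, they can be dropped. Enumerate the columns of $X$ and apply Theorem 3.

Finally, let $\alpha$ be bounded. Then the relaxation is solved in strongly polynomial time by [Ta]. By [FT], we can replace $c$ with a vector of encoding length polynomial in $N$ that orders the integer points of the box in the same way. Right-hand sides outside the range attainable in the box can be truncated. The remaining problem has length polynomial in $N$. ∎

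COROLLARY 1. *If a class of integer matrices has bounded subdeterminants and is closed under replacing entries by zeros, then (P) is solvable in strongly polynomial time on that class.*

**7. Conclusions.** Rows and columns play the same role in Theorem 2, but they cannot do so in Theorem 4 unless P = NP. Consider the familiar formulation of the clique problem: maximize $\sum_ey_e$ in 0,1 variables, subject to $y_e\le x_v$ for both ends $v$ of each edge $e$, and $\sum_vx_v\le t$. The optimum is $\binom t2$ exactly when the graph has a clique of size $t$. Every row but the last has one entry $1$ and one entry $-1$, so every odd cycle passes through the last row. Thus bounding the number of odd cycles with no common *variable* makes $0,\pm1$ programs tractable, whereas bounding the number with no common *constraint* leaves them NP-hard.

The exponents of our algorithms grow rapidly with $k$ and $\Delta$. We do not know whether they can be made independent of these parameters.

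We have not proved the bounded subdeterminant conjecture in general. Case (b) omits matrices whose subdeterminants are small only because of cancellation, just as the RTUM matrices omit some totally unimodular ones. A natural next step is to find an analogue of Theorem 2 for matrices with few disjoint submatrices that are not totally unimodular.
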